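# MINIMAX TESTING OF CONDITIONAL SYMMETRY: AN UNKNOWN CENTRE CAN COST A POWER OF THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, the minimax $L^2$ separation rate for testing that a conditional density is symmetric about an unknown centre at every covariate value. The observations are independent, the response is bounded, and the covariate density is bounded below on a $d$-dimensional cube. The joint density has known Hölder smoothness $s$ in the response and $t$ in the covariate, with $s$, $t$ and $d$ arbitrary. When $s$ is below an explicit threshold, which lies between $3/4$ and $2$, not knowing the centre costs a power of the sample size. When $s\le3/4$, the exponent is no better than that for testing at a single covariate value. The lower bound comes from a random envelope that moves across a fixed oscillation.

*Keywords:* Conditional density; Kernel smoothing; Minimax lower bounds; Nuisance functions; Symmetry tests

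## 1 INTRODUCTION

This paper answers two questions about the symmetry of conditional densities. The first is how small an asymmetry any test can detect. The second is how much of the difficulty is due to not knowing the centre of symmetry.

Hyndman and Yao (2002) proposed testing the symmetry of a conditional density $g(\cdot|x)$ at a given $x$ with the statistic
$$\min_v\int\{\hat g(y|x)-\hat g(2v-y|x)\}^2\,dy. \tag{1.1}$$
In their examples they repeat the test along the range of $x$, fitting a new centre each time. One would expect to gain by pooling this evidence, since an asymmetry too weak to be seen at any one $x$ should accumulate over many. With a known centre, pooling does improve the rate by a power of $n$. We show that with an unknown centre some or all of this gain may be lost, whatever test is used, and we find the resulting exponent for all Hölder orders and dimensions.

Other tests of conditional symmetry, or of the symmetry of regression errors, include those of Bai and Ng (2001), Su and Jin (2005), Delgado and Escanciano (2007) and Neumeyer and Dette (2007). Delgado and Song (2018) allow a nonparametric centre and detect local alternatives at distance $n^{-1/2}$. Local power of that kind does not give uniform power over a smoothness class, and we know of no published minimax rate for the present problem.

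For the minimax theory of simple hypotheses see Ingster and Suslina (2003), and for conditional independence see Neykov, Balakrishnan and Wasserman (2021). The closest result we know is due to Collier (2012), who showed that one unknown shift costs at most a logarithm when two curves are compared. In estimation, Wang *et al.* (2008) showed that a rough mean can slow the rate for a variance function.

Section 2 states the main theorem. Section 3 gives the construction behind the lower bound, and Section 4 gives tests that match it up to logarithms. Section 5 works through special cases. Proofs are in the Appendix.

## 2 THE SEPARATION RATE

### 2.1 The Testing Problem

Let $(X_i,Y_i)$, $1\le i\le n$, be independent with density $p$ on $I\times\mathbb R$, where $I=[0,1]^d$. Write $f$ for the density of $X_i$, $p_x=p(x,\cdot)=f(x)g(\cdot|x)$, and $u(x)=E(Y_i|X_i=x)$.

A function belongs to $C^s(L)$ if its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Under both hypotheses we assume:

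(C1) $p(x,y)=0$ for $|y|>1$, and $f\ge1/L$ on $I$.

(C2) $p(x,\cdot)\in C^s(L)$ on $\mathbb R$ for every $x$, and $p(\cdot,y)\in C^t(L)$ on $I$ for every $y$.

Let $\|\cdot\|$ denote the $L^2$ norm, and put $A_v\varphi(y)=\varphi(y)-\varphi(2v-y)$. For a function $v$ on $I$, the operator $A_v$ acts on functions of $(x,y)$ with centre $v(x)$. Asymmetry is measured by
$$D_x=\min_v\|A_vp_x\|,\qquad D(p)^2=\int_I D_x^2\,dx .$$
The minimum is attained in $[-1,1]$. Thus $D(p)^2$ is the population version of (1.1), integrated with the weight $f^2$ that Hyndman and Yao use for mean square error. The null hypothesis $H_0$ is $D(p)=0$. By continuity, it says that $g(\cdot|x)$ is symmetric about $u(x)$ for every $x$.

Fix $\alpha\in(0,1/2)$. Let $\rho_n^*$ be the infimum of those $r$ for which some test has both error probabilities at most $\alpha$, uniformly over $H_0$ and over $\{D(p)\ge r\}$.

### 2.2 Asymptotic Bounds

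Put $a=d/t$ and
$$\kappa_0=2+\frac a2+\frac1{2s},\qquad \kappa_1=2+a+\frac1{2s},\qquad \kappa_2=\frac2s+\frac{a}{\max(1,s)} .$$
Let $\kappa=\max\{\kappa_0,\min(\kappa_1,\kappa_2)\}$, which is the median of the three. Define
$$\Lambda_n=\begin{cases}(\log n)^{1/2},& s\le3/4,\\ (\log n)^{d+1},&3/4<s<1,\\ 1,&s\ge1.\end{cases}$$

**THEOREM 1** *Let $d\ge1$ and $s,t>0$, and assume (C1) and (C2) with $L$ larger than a constant $L_0(s,t,d)$. There are $c,C>0$ such that the following hold for all large $n$.*

*(i) Even if $X_i$ is known to be uniform,*
$$\rho_n^*\ge c\max\{n^{-1/\kappa_0},\ n^{-1/\kappa}(\log n)^{-s-3}\}.$$

*(ii) With $f$ unknown,*
$$\rho_n^*\le C\,n^{-1/\kappa}\Lambda_n^{1/2}.$$

*Remark 1* The first two exponents are benchmarks. If the centre is specified to be zero, the separation rate is $n^{-1/\kappa_0}$. For testing $D_x=0$ at one interior point $x$, it is $n^{-1/\kappa_1}$ up to a logarithm. Both facts are verified in the Appendix. Now $\kappa=\kappa_1$ exactly when $s\le3/4$. In that range pooling over $x$ does not improve the exponent, however smooth the dependence on $x$.

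*Remark 2* The unknown centre costs a power of $n$ if and only if $\kappa_2>\kappa_0$, that is, if and only if
$$s<s_*=\begin{cases}3/(4-a),&a\le1,\\ (3+2a)/(4+a),&a\ge1.\end{cases}$$
The threshold increases from $3/4$ to $2$ as $a$ increases. For $s\ge\max(1,s_*)$ the two bounds agree up to constants. Elsewhere we have not determined the correct logarithmic factor.

*Remark 3* Part (i) applies to any model of stationary mixing data that contains these independent samples. Part (ii) is proved only for independent data.

## 3 A LEAST FAVOURABLE FAMILY

Throughout, $\lesssim$ and $\asymp$ hide constants depending only on $s,t,d,L,\alpha$. Fix three smooth functions.

- The function $\chi$ is even, supported in $[-3/4,3/4]$ and equal to a positive constant on $[-1/2,1/2]$, and $f_0=\chi^2$ is a density. Put $c_0=f_0(0)$.
- The function $\psi\not\equiv0$ is supported in $[0,1]$, and $\psi(z+1/2)=-\psi(z)$ for $0\le z\le1/2$.
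- The function $\Phi$ takes values in $[0,1]$, has compact support in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. Its copy rescaled to a cube $Q$ is $\Phi_Q$.

We take $\chi$ and $\psi$ of Gevrey order two, so that for some integer $M$ their $k$th derivatives are bounded by $M^{k+1}k!^2$ for all $k$. The usual bump functions built from $e^{-1/z}$ have this property. Set
$$r=n^{-1/\min(\kappa_1,\kappa_2)},\qquad R=r^{1/s},\qquad m=\lceil2\log_2n\rceil,$$
$$\eta=R/m,\qquad \omega=\pi/(2\eta),\qquad w=8Mm^2\eta,\qquad \lambda=rm^{-s-1}.$$

Partition $I$ into cubes $Q$ of side $h_1\asymp\max(r,R)^{1/t}$. Partition the middle cube of each $Q$, of side $h_1/2$, into cells $i$ of side $h\asymp r^{1/t}$. Given $\theta_Q\in[0,R]$ and signs $\varepsilon_{ij}$, define for $x\in Q$
$$p(x,y)=f_0\{y-\theta_Q\Phi_Q(x)\}+\lambda\cos(\omega y)\sum_{i\subset Q}\Phi_i(x)\sum_{j=0}^{\lfloor1/(4w)\rfloor-1}\varepsilon_{ij}\,\psi\Big(\frac{|y-\theta_Q|}{w}-j\Big). \tag{3.1}$$

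The sum is an envelope that is even about $\theta_Q$ and moves with it, while the cosine stays fixed. If $\theta_Q$ is an even multiple of $\eta$, the cosine is also even about $\theta_Q$, and every conditional density in $Q$ is exactly symmetric. If $\theta_Q$ is an odd multiple of $\eta$, the second term is odd about $\theta_Q$.

We choose the signs independently and uniformly. Independently in each cube we take $\theta_Q=k\eta$ with probability $2^{1-m}\binom mk$, where $k$ is even for the null prior and odd for the alternative prior. Within a cube, the two mixtures then differ by an $m$th finite difference in $\theta_Q$. The random signs make the averaged likelihood so smooth in $\theta_Q$ that this difference is negligible, even after summing over all cubes.

Priors with matching moments go back at least to Lepski, Nemirovski and Spokoiny (1999), and the use of random signs follows Ingster's method. Hiding a phase in a narrow band of high frequencies has a precedent in the work of Bandeira, Rigollet and Weed (2017) on randomly shifted signals.

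## 4 TESTS FOR SYMMETRY

Let $W_h(x,x')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $\lceil t\rceil$, on the partition of $I$ into cubes of side $1/\lceil1/h\rceil$. It is $O(h^{-d})$, vanishes unless $x$ and $x'$ share a cube, and approximates $C^t(L)$ functions uniformly to $O(h^t)$. Let $K$ be a smooth even kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_\beta=\beta^{-1}K(\cdot/\beta)$.

Split the data into five blocks of size $n'=\lfloor n/5\rfloor$. Each sum over observations below runs over one block. Define
$$\hat p_\beta(x,y)=\frac1{n'}\sum_i W_{\beta^{s/t}}(x,X_i)K_\beta(y-Y_i),$$
and in this section put
$$\rho=n^{-1/\kappa},\qquad b=\rho^{1/s},\qquad h=\rho^{1/t}.$$
Each test rejects when its statistic $T$ exceeds a large constant times $\rho^2\Lambda_n$. The tests use $s$, $t$ and $L$, and are meant to establish attainability. The one in Section 4.2 is not computationally practical.

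### 4.1 Minimizing at Each Point: $s\le3/4$

Let $\hat p^1,\hat p^2$ be independent copies of $\hat p_b$, and let $\mathcal G$ be a grid in $[-1,1]$ with spacing of order $\min(b,\rho)$. We use a split-sample form of (1.1):
$$T(x)=\min_{v\in\mathcal G}\langle A_v\hat p^1_x,A_v\hat p^2_x\rangle,\qquad T=\int_I T(x)\,dx .$$

### 4.2 Estimating the Centre: $3/4<s<1$

For $s>3/4$ we compute an estimator $\hat u$ from the first block and use
$$T=\langle A_{\hat u}F^1,A_{\hat u}F^2\rangle, \tag{4.1}$$
where $F^1,F^2$ are conditionally independent copies of a random function $F$. When $s<1$ we take $F=\hat p_b$.

The usual error bound for estimating $u$ is too weak here. We use the fact, made precise in Lemma 5, that under $H_0$ the centre has extra regularity wherever the density oscillates appreciably in $y$. These regions are unknown, so $\hat u$ must perform well on many sets at once.

Let $\mathcal S$ consist of the connected components of the sets $\{x\in Q:q(x)\le0\}$, where $Q\subset I$ is a closed cube and $q$ is a polynomial of degree at most $2\lceil t\rceil$. Let $\mathcal V$ consist of the polynomials of degree at most $\lceil t\rceil\lceil\log_2n\rceil$, truncated to $[-1,1]$. Lemma 4 constructs $\hat u$ such that
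$$E\int_S(\hat u-u)^2\lesssim\int_S(v-u)^2+\frac{(\log n)^{d+1}}n\qquad\text{for all }S\in\mathcal S,\ v\in\mathcal V. \tag{4.2}$$
The construction is the specialists algorithm of Freund *et al.* (1997). Tosh and Hsu (2022) study such simultaneous guarantees over subgroups.

### 4.3 Correcting the Centre: $s\ge1$

Let $\delta=n^{-1/(2+a)}$. From the first block compute
$$\tilde f(x)=\max\Big\{\frac1L,\ \frac1{n'}\sum_iW_{\delta^{1/t}}(x,X_i)\Big\},\qquad \hat u(x)=\frac1{n'\tilde f(x)}\sum_iW_{\delta^{1/t}}(x,X_i)Y_i,$$
and truncate $\hat u$ to $[-1,1]$. For $s=1$ use (4.1) with $F=\hat p_b$.

For $s>1$ we also estimate the Taylor correction $(u-\hat u)\partial_yp$. Put
$$\hat\Delta_\gamma(x)=\frac1{n'\tilde f(x)}\sum_iW_{\gamma^{1/t}}(x,X_i)\{Y_i-\hat u(x)\}.$$
For $0\le k\le\bar k=\lfloor\log_2(1/b)\rfloor$, let
$$b_k=2^kb,\qquad\gamma_k=2^{-k(s-1+1/a)}b .$$
Set $U_0=\hat\Delta_{\gamma_0}$, $U_k=\hat\Delta_{\gamma_k}-\hat\Delta_{\gamma_{k-1}}$ for $k\ge1$, and $V_k=\partial_y\hat p_{b_k}$. Use (4.1) with
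$$F=\hat p_b+\sum_{k=0}^{\bar k}U_kV_k ,$$
where the $U_k$ come from one fresh block and the density estimates from another. Fine scales of one factor are thus paired with coarse scales of the other. Truncations of this kind appear in Kerkyacharian and Picard (1996) and Robins *et al.* (2008).

## 5 EXAMPLES

*Example 1* Let $d=1$ and $s=t=2$, the orders corresponding to local linear smoothing. The root integrated mean square error obtained by Hyndman and Yao is of order $n^{-1/3}$. At one point, asymmetry can be detected at the rate $n^{-4/11}$, up to a logarithm. Over all $x$ the optimal rate is exactly $n^{-2/5}$.

*Example 2* For equal smoothness, $s=t$, Theorem 1 gives the following exponents. Here $s_d$ is the positive root of $4s^2+(d-3)s-2d=0$. It equals 1 when $d=1$ and tends to 2 as $d\to\infty$.

| Smoothness | Exponent $1/\kappa$ |
|---|---|
| $0<s\le3/4$ | $2s/(4s+2d+1)$ |
| $3/4\le s\le1$ | $s/(d+2)$ |
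| $1\le s\le s_d$ | $s^2/(2s+d)$ |
| $s\ge s_d$ | $2s/(4s+d+1)$ |

With a known centre the last formula holds for every $s$. For a Lipschitz density and three covariates, the unknown centre therefore changes the rate from $n^{-1/4}$ to $n^{-1/5}$, up to logarithms.

## References

Bai, J. and Ng, S. (2001) "A consistent test for conditional symmetry in time series models", *J. Econometrics* **103**, 225–258.

Bandeira, A. S., Rigollet, P. and Weed, J. (2017) "Optimal rates of estimation for multi-reference alignment", arXiv:1702.08546.

Collier, O. (2012) "Minimax hypothesis testing for curve registration", *Electron. J. Statist.* **6**, 1129–1154.

Delgado, M. A. and Escanciano, J. C. (2007) "Nonparametric tests for conditional symmetry in dynamic models", *J. Econometrics* **141**, 652–682.

Delgado, M. A. and Song, X. (2018) "Nonparametric tests for conditional symmetry", *J. Econometrics* **206**, 447–471.

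Freund, Y., Schapire, R. E., Singer, Y. and Warmuth, M. K. (1997) "Using and combining predictors that specialize", *Proc. 29th ACM Symposium on Theory of Computing*, 334–343.

Hyndman, R. J. and Yao, Q. (2002) "Nonparametric estimation and symmetry tests for conditional density functions", *J. Nonparametr. Statist.* **14**, 259–278.

Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, New York).

Kerkyacharian, G. and Picard, D. (1996) "Estimating nonquadratic functionals of a density using Haar wavelets", *Ann. Statist.* **24**, 485–507.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) "On estimation of the $L_r$ norm of a regression function", *Probab. Theory Related Fields* **113**, 221–253.

Neumeyer, N. and Dette, H. (2007) "Testing for symmetric error distribution in nonparametric regression models", *Statistica Sinica* **17**, 775–795.

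Neykov, M., Balakrishnan, S. and Wasserman, L. (2021) "Minimax optimal conditional independence testing", *Ann. Statist.* **49**, 2151–2177.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) "Higher order influence functions and minimax estimation of nonlinear functionals", *IMS Collections* **2**, 335–421.

Su, L. and Jin, S. (2005) "A bootstrap test for conditional symmetry", *Ann. Econ. Finance* **6**, 251–261.

Tosh, C. and Hsu, D. (2022) "Simple and near-optimal algorithms for hidden stratification and multi-group learning", *Proc. 39th International Conference on Machine Learning*.

van den Dries, L. (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press, Cambridge).

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes* (Springer, New York).

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) "Effect of mean on variance function estimation in nonparametric regression", *Ann. Statist.* **36**, 646–664.

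## 6 APPENDIX: PROOF OF THEOREM 1

### 6.1 The Lower Bound

We use the notation of Section 3. We may replace the sample by a Poisson process of intensity $2np$, since this has at least $n$ points with probability tending to one.

**LEMMA 1** *Let $\{z_l\}$ be a Poisson process of constant intensity $2nc_0$ on a bounded set. Let $e_j$ be finitely many bounded complex functions on that set, with zero integrals and essentially disjoint supports. For independent uniform signs $\varepsilon_j$, put*
$$\mathcal L=E_\varepsilon\prod_l\Big\{1+c_0^{-1}\sum_j\varepsilon_je_j(z_l)\Big\}.$$
*Then $E|\mathcal L|^2\le\exp(2c_0^{-2}n^2\sum_j\|e_j\|^4)$.*

*Proof* The exponential formula states that $E\prod_l\{1+q(z_l)\}=\exp(2nc_0\int q)$. With an independent copy $\varepsilon'$ of the signs, it gives
$$E|\mathcal L|^2=E\exp\Big(\frac{2n}{c_0}\sum_j\varepsilon_j\varepsilon_j'\|e_j\|^2\Big)=\prod_j\cosh\Big(\frac{2n}{c_0}\|e_j\|^2\Big).$$
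Now use $\cosh z\le e^{z^2/2}$. ■

**LEMMA 2** *For large $n$, every function (3.1) is a density satisfying (C1) and (C2), with $f\equiv1$. Under the alternative prior, $D(p)\gtrsim rm^{-s-3}$ with probability tending to one.*

*Proof* The second term of (3.1) is uniformly small and is supported in $|y|\le3/8$, where the first term equals $c_0$. Each of its bumps consists of a function and its negative translated by $w/2$. As $w/2$ is a multiple of the period $4\eta$ of the cosine, each bump integrates to zero in $y$, for every $\theta_Q$. Hence $p\ge0$ and $f\equiv1$.

The $k$th derivatives of the second term are $O(\lambda\eta^{-k})$ in $y$ and $O(\lambda h^{-k})$ in $x$. Those of the first term minus $f_0(y)$ are $O(1)$ in $y$ and $O(Rh_1^{-k})$ in $x$. Since $\lambda\le\eta^s$, $\lambda\lesssim h^t$ and $R\lesssim h_1^t$, interpolation gives (C2) with a constant $L_0(s,t,d)$.

Now let $\theta_Q$ be an odd multiple of $\eta$ and suppose $\Phi_i(x)=1$. Such points $x$ fill a fixed fraction of $I$. At these points
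$$p_x(\theta_Q+z)=f_0(z)\pm\lambda q(z),\qquad q=\sum_j\varepsilon_{ij}q_j,\qquad q_j(z)=\psi(|z|/w-j)\sin\omega z .$$
For $|v|\ge1/8$, $\|A_vf_0\|$ is bounded below, and hence so is $\|A_v(f_0\pm\lambda q)\|$. For $|v|\le1/8$, $A_vq$ is supported in $|z-v|\le3/8$, where $A_vf_0=0$. It therefore suffices to show that $\|A_vq\|\gtrsim m^{-2}$, simultaneously for all $|v|\le1/8$ and all cells.

Since $q_j$ is odd, $A_vq_j=q_j+q_j(\cdot-2v)$, and we may take $v\ge0$. As $\omega w\to\infty$, we have $\|q_j\|^2\asymp w$ and $\|q_j'\|\lesssim\|q_j\|/\eta$. Thus $\|A_vq_j\|\ge\|q_j\|$ for $v\le c\eta$, if $c$ is small.

For $v>c\eta$ and $z$ in the left bump $[-(j+1)w,-jw]$, telescoping gives
$$q_j(z)=\sum_{0\le l\le w/(2v)}(-1)^l(A_vq_j)(z-2lv).$$
The sum has $O(m^2)$ terms. In both cases, then, $\|A_vq_j\|^2\gtrsim m^{-4}w$, and so
$$E\|A_vq\|^2=\sum_j\|A_vq_j\|^2\gtrsim m^{-4}.$$

Changing one of the $O(1/w)$ signs changes $\|A_vq\|^2$ by $O(w)$. By the bounded differences inequality, $\|A_vq\|^2$ falls below half its mean with probability at most $\exp(-cm^{-8}/w)$. This is smaller than any power of $1/n$. The map $v\mapsto\|A_vq\|$ has Lipschitz constant $O(1/\eta)$. A union bound over the cells and a polynomially fine grid of $v$ finishes the proof. ■

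**LEMMA 3** *Fix $Q$. Let $G(\theta)$ be the density of the Poisson process on $Q\times[-1,1]$ when $\theta_Q=\theta$, averaged over the signs. Then*
$$\sup_{0\le\theta\le R}\|G^{(m)}(\theta)\|_1\lesssim m!\,R^{-m}.$$

*Proof* We first note that
$$nh_1^dR^2\lesssim1,\qquad n^2\lambda^4h_1^dh^dw\lesssim1. \tag{6.1}$$
The first quantity is of order $nr^{\kappa_2}$. The second is at most a constant times $n^2r^{4+a+a/\max(1,s)+1/s}$. This exponent of $r$ equals $2\kappa_1$ if $s\le1$, and exceeds $2\kappa_2$ if $s>1$.

Write $G=G_1G_2$, where the factors correspond to the independent parts $3/8<|y|\le1$ and $|y|\le3/8$. Fix $\theta$. For each factor we construct a polynomial $\tilde G_l(\zeta)$ that agrees with $G_l(\theta+\zeta)$ to order $m$ at $\zeta=0$, and has bounded $L^1$ norm on the complex circle $|\zeta|=R$. Cauchy's formula, applied to $\tilde G_1\tilde G_2$ for each configuration of points, then proves the lemma.

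*The outer part.* Put $\xi_\theta(x,y)=(2n)^{1/2}\chi\{y-\theta\Phi_Q(x)\}$ on this region. The total intensity $\mu=\|\xi_\theta\|^2\le2nh_1^d$ does not depend on $\theta$, so $\langle\xi_\theta,\partial_\theta\xi_\theta\rangle=0$. With respect to $\sum_k\mathrm{Leb}^{\otimes k}/k!$, the density is
$$G_1(\theta)=e^{-\mu}\prod_l\xi_\theta(z_l)^2 .$$
Define $\tilde G_1$ by replacing $\xi_{\theta+\zeta}$ with its Taylor polynomial $\tilde\xi(\zeta)$ of degree $m$.

For $|\zeta|=R$, the $k$th Taylor term has norm at most $C(nh_1^d)^{1/2}(MR)^kk!$. These bounds decrease geometrically for $k\le m$, because $MRm\to0$. By the orthogonality just noted,
$$\|\tilde\xi(\zeta)\|^2\le\big\{(\mu+Cnh_1^dR^2)^{1/2}+C(nh_1^d)^{1/2}R^2\big\}^2\le\mu+C'nh_1^dR^2 .$$
Hence $\|\tilde G_1(\zeta)\|_1=\exp(\|\tilde\xi(\zeta)\|^2-\mu)\lesssim1$, by (6.1).

*The inner part.* Relative to the process of intensity $2nc_0$, the density $G_2(\theta)$ is the quantity $\mathcal L$ of Lemma 1 for the functions
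$$e_{ij}(\theta)=\lambda\Phi_i(x)\psi(|y-\theta|/w-j)\cos\omega y .$$
Define $\tilde G_2$ by replacing each $e_{ij}(\theta+\zeta)$ with its Taylor polynomial of degree $m$. This preserves the zero integrals and does not enlarge the supports at $\theta$.

On $|\zeta|=R$ these polynomials are bounded by $\lambda M\sum_{k\le m}(MR/w)^kk!\le2\lambda M$, since $MR/w=1/(8m)$. There are $O\{(h_1/h)^d/w\}$ of them, each of squared norm $O(\lambda^2h^dw)$. By Lemma 1 and (6.1),
$$\|\tilde G_2(\zeta)\|_1^2\le\exp(Cn^2\lambda^4h_1^dh^dw)\lesssim1 .\qquad ■$$

*Proof of (i)* In one cube, the $L^1$ distance between the two mixtures is
$$2^{1-m}\Big\|\sum_{k=0}^m(-1)^k\binom mkG(k\eta)\Big\|_1\le2^{1-m}\eta^m\sup_\theta\|G^{(m)}(\theta)\|_1\lesssim2^{-m}\frac{m!}{m^m}\le n^{-2}.$$
Both mixtures are products over the $h_1^{-d}\lesssim n$ cubes, so their total variation distance tends to zero. The null prior is supported in $H_0$. By Lemma 2,
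$$\rho_n^*\gtrsim n^{-1/\min(\kappa_1,\kappa_2)}(\log n)^{-s-3}.$$

The remaining bound is a standard application of Ingster's method. Reset $r=n^{-1/\kappa_0}$ and $b=r^{1/s}$, and partition $I$ into cells $i$ of side $h\asymp r^{1/t}$. Compare the null density $f_0(y)$ with
$$f_0(y)+cr\sum_{i,j}\varepsilon_{ij}\Phi_i(x)\psi(y/b-j), \tag{6.2}$$
using those $j$ whose bumps lie in $[1/4,3/8]$. These densities satisfy (C1) and (C2).

A reflection about $|v|\le1/16$ maps $[1/4,3/8]$ into a region where the density is $c_0$. For other $v$, $\|A_vf_0\|$ is bounded below. Hence $D(p)\gtrsim cr$. By Lemma 1, the second moment of the likelihood ratio is at most $\exp(Cc^4n^2r^4h^db)\le\exp(C'c^4)$. For small $c$ the total variation distance is below $1-2\alpha$ by a fixed margin, so $\rho_n^*\gtrsim n^{-1/\kappa_0}$. The two bounds together give (i). ■

The second argument also gives the lower bounds in Remark 1. Its null density has centre zero. For a single point $x$, keep only one cell, centred at $x$, and take $r=n^{-1/\kappa_1}$, so that $n^2r^4h^{2d}b\asymp1$.

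### 6.2 Preliminaries for the Upper Bound

From now on we use the notation of Section 4. For $0<\beta\le1$ and $z=(x,y)$,
$$|E\partial_y^j\hat p_\beta-\partial_y^jp|\lesssim\beta^{s-j},\qquad \sup_z\int\mathrm{Cov}\{\partial_y^j\hat p_\beta(z),\partial_y^j\hat p_\beta(z')\}^2dz'\lesssim\frac{\beta^{-4j-sa-1}}{n^2}. \tag{6.3}$$
This holds for $j=0$, and also for $j=1$ when $s>1$. Indeed, smoothing in $x$ contributes bias $O(\beta^s\|K_\beta^{(j)}\|_1)$, and smoothing in $y$ contributes $O(\beta^{s-j})$. The covariance is $O(\beta^{-2j-sa-1}/n)$ on a set of $z'$ of volume $O(\beta^{sa+1})$, and $O(\beta^{-2j}/n)$ elsewhere. All these functions vanish for $|y|>2$.

For a random function $Z$ with covariance operator $\Sigma$, define
$$\nu(Z)^4=\|\Sigma\|_{\rm HS}^2=\iint\mathrm{Cov}\{Z(z),Z(z')\}^2\,dz\,dz' .$$
Then $\nu(Z)$ is the Schatten 4-norm of the map $\varphi\mapsto\langle Z-EZ,\varphi\rangle$. It is therefore subadditive, and $\nu(A_vZ)\le2\nu(Z)$. The inner product of two independent copies of $Z$ has mean $\|EZ\|^2$ and variance
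$$\|\Sigma\|_{\rm HS}^2+2\langle EZ,\Sigma EZ\rangle\le\nu(Z)^4+2\nu(Z)^2\|EZ\|^2 .$$

Apply this to (4.1), conditionally on the first block. If $\nu(F)\lesssim\rho$, then by Chebyshev's inequality
$$\tfrac12\|A_{\hat u}EF\|^2-C\rho^2\le T\le2\|A_{\hat u}EF\|^2+C\rho^2 \tag{6.4}$$
with probability at least $1-\alpha/2$.

Finally, $\kappa\ge\kappa_0$ gives
$$n^{-1}\le\rho^2b^{(sa+1)/2}, \tag{6.5}$$
so $\nu(\hat p_b)\lesssim\rho$ by (6.3). Taking $\hat u=0$, $F=\hat p_b$ and $\rho=n^{-1/\kappa_0}$ in (6.4) proves the upper bound for a specified centre in Remark 1.

### 6.3 Proof of (ii) for $s\le3/4$

Here $\rho=n^{-1/\kappa_1}$, so $N=nh^d=\rho^{-2}b^{-1/2}$. Fix $x$, and write $\bar p=E\hat p^1_x$ and $\xi_l=\hat p^l_x-\bar p$.

Consider polynomially many fixed functions $\varphi$ with $\|\varphi\|\le\sigma$ and $\|K_b*\varphi\|_\infty\le\tau$. Each $\langle\varphi,\xi_l\rangle$ is a sum of independent centred terms of size $O(\tau/N)$, with total variance $O(\sigma^2/N)$. Bernstein's inequality and a union bound give
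$$\big(E\max_\varphi\langle\varphi,\xi_l\rangle^2\big)^{1/2}\lesssim\sigma\Big(\frac{\log n}N\Big)^{1/2}+\frac{\tau\log n}N. \tag{6.6}$$

With $0/0=0$, put
$$Z_1=\max_{v\in\mathcal G}\frac{|\langle A_v\bar p,\xi_1+\xi_2\rangle|}{\|A_v\bar p\|},\qquad Z_2=\max_{v\in\mathcal G}|\langle A_v\xi_1,\xi_2\rangle| .$$
Taking $\sigma=1$ and $\tau\lesssim b^{-1/2}$ in (6.6) yields
$$EZ_1^2\lesssim\rho^2b^{1/2}\log n+\rho^4\log^2n\lesssim\rho^2 .$$

Next, $E\|\xi_1\|\lesssim(Nb)^{-1/2}$. Also $Nb\|\hat p^1_x\|_\infty$ is at most a constant times the largest of $O(1/b)$ binomial counts with means $O(Nb)$. Hence $E\|\xi_1\|_\infty\lesssim1+\log n/(Nb)$. Applying (6.6) conditionally on $\xi_1$,
$$EZ_2\lesssim\frac{(\log n)^{1/2}}{Nb^{1/2}}+\frac{\log n}N+\frac{\log^2n}{N^2b}\lesssim\rho^2(\log n)^{1/2}.$$

The operator $A_v$ is self-adjoint and $A_v^2=2A_v$. Thus, for every $v\in\mathcal G$,
$$\big|\langle A_v\hat p^1_x,A_v\hat p^2_x\rangle-\|A_v\bar p\|^2\big|\le\tfrac12\|A_v\bar p\|^2+2Z_1^2+2Z_2 .$$
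By (6.3) and (C2), $\min_{v\in\mathcal G}\|A_v\bar p\|=D_x+O(\rho)$. Therefore
$$\tfrac14D_x^2-R_x\le T(x)\le3D_x^2+R_x,$$
where $R_x\ge0$ and $ER_x\lesssim\rho^2(\log n)^{1/2}$ uniformly in $x$. Integrate over $x$ and apply Markov's inequality. ■

With $\rho=n^{-1/\kappa_1}$, the last display holds for every $s$. This proves the upper bound at a single point in Remark 1.

### 6.4 Proof of (ii) for $3/4<s<1$

We use two standard facts.

First, in a semi-algebraic family of sets, the number of connected components is uniformly bounded, and the components form a Vapnik–Chervonenkis class. This follows from cell decomposition and the VC property of definable families (van den Dries, 1998, Chapters 3 and 5). It applies to $\mathcal S$, with bounds depending only on $d$ and $t$.

Second, a uniformly bounded VC-subgraph class of index $V$ has a $1/n$-net in $L^1(I)$ of log-cardinality $O(V\log n)$. Truncations of a linear space of dimension $k$ have index $O(k)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

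**LEMMA 4** *There is an estimator $\hat u$, based on one block, that satisfies (4.2).*

*Proof* Let $(S_i,v_i)$, $1\le i\le J$, list all pairs from $1/n$-nets of $\mathcal S$ and $\mathcal V$. Then $\log J\lesssim(\log n)^{d+1}$.

Give each pair weight one and process the observations in order. Before observation $l$, let $u_l(x)$ be the weighted mean of $v_i(x)$ over those $i$ with $x\in S_i$, or zero if there are none. Then multiply the weight of each pair with $X_l\in S_i$ by
$$\exp\Big(\tfrac18\big[\{Y_l-u_l(X_l)\}^2-\{Y_l-v_i(X_l)\}^2\big]\Big).$$
Since $e^{-z^2/8}$ is concave on $[-2,2]$, the total weight never increases. Each final weight is therefore at most $J$. Taking logarithms and expectations,
$$\sum_{l=1}^{n'}E\int_{S_i}\{(u_l-u)^2-(v_i-u)^2\}f\le8\log J .$$
Let $\hat u$ be the average of the $u_l$. Convexity and the bounds on $f$ give (4.2) on the nets. Passing to general $S$ and $v$ costs $O(1/n)$. ■

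For $j\ge0$, let $\Pi_j$ be the Fourier projection in $y$ onto frequencies of modulus in $[2^j,2^{j+1})$. It commutes with translations and reflections. Comparing $p_x$ with its translate by $2^{-j}$ shows that $\|\Pi_jp_x\|\lesssim2^{-js}$.

**LEMMA 5** *Assume $H_0$, and let $Q\subset I$ be a closed cube of side at most $h$. There is a constant $C$ such that, for every $j$ and every $B\ge C\rho$, the set*
$$\{x\in Q:B\le\|\Pi_jp_x\|\le2B\}$$
*is covered by at most $C$ subsets of $Q$ belonging to $\mathcal S$. On each of them, $|u-v|\le C2^{-j}\rho/B$ for some $v\in\mathcal V$.*

*Proof* We may assume $B\lesssim1$, since otherwise the set is empty. By (C2) there is an $L^2(\mathbb R)$-valued polynomial $P$ of degree less than $\lceil t\rceil$ with $\|p_x-P(x)\|\le C_1\rho$ on $Q$. Let $\epsilon$ be a small absolute constant, and suppose $B\ge C_1\rho/\epsilon$.

For $x$ in the given set, $\Pi_jP(x)$ lies in a ball of radius $3B$ in a space of bounded dimension. The set is therefore covered by boundedly many sets
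$$\{x\in Q:\|\Pi_jP(x)-\Pi_jP(x_0)\|^2\le\epsilon^2B^2\},$$
with $x_0$ in the given set. Each has boundedly many components, and these belong to $\mathcal S$.

Fix a component $S$ and a point $x_1\in S$, and put $\varphi=\Pi_jp_{x_1}$. Then $\|\varphi\|\ge B/2$, and $\|\Pi_jp_x-\varphi\|\le4\epsilon B$ on $S$. Change the response variable to $2^j\{y-u(x_1)\}$, and multiply all functions by a common constant so that $\|\varphi\|=1$. Now $\varphi$ is even, with frequencies of modulus in $[1,2]$. The function $\Pi_jp_x$ becomes $\varphi+e_x$, where $\|e_x\|\le8\epsilon$, and it is symmetric about
$$z_x=2^j\{u(x)-u(x_1)\}.$$

This symmetry gives $\|A_{z_x}\varphi\|=\|A_{z_x}e_x\|\le16\epsilon$. On the other hand, Plancherel's identity gives $\|A_z\varphi\|\ge2\sin|z|\ge|z|$ for $|z|\le1/2$. As $z_x$ is continuous on the connected set $S$ and vanishes at $x_1$, it follows that $|z_x|\le16\epsilon$ throughout $S$.

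For complex $z$ and complex $e\in L^2$, define
$$\Psi(z,e)=\int(\varphi+e)(y)\,\varphi'(y-z)\,dy .$$
This is entire in $z$, because $\varphi$ is band-limited, and it is affine in $e$. By parity, $\Psi(z_x,e_x)=0$. Moreover $|\Psi(0,e)|\le2\|e\|$ and $1\le\|\varphi'\|\le2$. For $|z|\le1$ and $\|e\|\le1$,
$$\partial_z\Psi(z,e)=\|\varphi'\|^2+O(|z|+\|e\|),$$
with an absolute constant.

Hence there are absolute constants $\epsilon_0,\epsilon_1>0$ such that $z\mapsto z-\Psi(z,e)/\|\varphi'\|^2$ is a uniform contraction of the disc $|z|\le\epsilon_1$ whenever $\|e\|\le\epsilon_0$. Its fixed point $Z(e)$ is bounded, and is holomorphic as the uniform limit of the iterates. By Cauchy's estimates, on $\|e\|\le\epsilon_0/2$ the function $Z$ is Lipschitz and lies within $O(1/n)$ of its Taylor polynomial $Z_*$ of degree $\lceil\log_2n\rceil$.

For small $\epsilon$ we have $z_x=Z(e_x)$. Also $e_x$ is within $2C_1\rho/B\le2\epsilon$ of the polynomial $\tilde e(x)$ obtained by using $P(x)$ in place of $p_x$. Therefore
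$$|z_x-\mathrm{Re}\,Z_*(\tilde e(x))|\lesssim\rho/B+1/n\lesssim\rho/B\qquad(x\in S).$$
Take $v$ to be the truncation of $u(x_1)+2^{-j}\,\mathrm{Re}\,Z_*(\tilde e(x))$. ■

We can now bound the effect of estimating the centre. Put $\Delta=u-\hat u$. Under $H_0$, reflection of $p_x$ about $\hat u(x)$ is a translation by $-2\Delta(x)$. By Plancherel's identity,
$$\|A_{\hat u(x)}p_x\|^2\lesssim\rho^2+\Delta(x)^2+\sum_{1\le2^j\le1/b}\|\Pi_jp_x\|^2\min\{1,4^j\Delta(x)^2\}. \tag{6.7}$$
Partition $I$ into cubes $Q$ of side $1/\lceil1/h\rceil$. Since $\kappa\ge\kappa_2$, we have $1/n\le b^2h^d$.

The function $u=f^{-1}\int yp\,dy$ has bounded $C^t$ norm, so it is within $O(\rho)$ of a member of $\mathcal V$ on $Q$. As $b\le\rho$, (4.2) gives $E\int_Q\Delta^2\lesssim\Lambda_n\rho^2h^d$.

Consider the $j$th term of (6.7). Points with $\|\Pi_jp_x\|\le C\rho$ contribute $O(\rho^2h^d)$ to its integral over $Q$. Divide the other points into $O(\log n)$ dyadic ranges $B\le\|\Pi_jp_x\|\le2B$, with $B\lesssim2^{-js}$. By Lemma 5 and (4.2), the expected contribution of one range is at most a constant times
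$$4^jB^2\Big(\frac{4^{-j}\rho^2h^d}{B^2}+\frac{\Lambda_n}n\Big).$$
Summing over $B$ and $j$, and using $s<1$,
$$E\int_Q\|A_{\hat u(x)}p_x\|^2dx\lesssim(\Lambda_n+\log^2n)\rho^2h^d+\frac{b^{2s-2}\Lambda_n}n\lesssim\Lambda_n\rho^2h^d .$$

Thus $E\|A_{\hat u}p\|^2\lesssim\Lambda_n\rho^2$ under $H_0$. For every $p$ and every $\hat u$ we have $\|A_{\hat u}p\|\ge D(p)$. Since $\|EF-p\|\lesssim\rho$, the result follows from Markov's inequality and (6.4). ■

### 6.5 Proof of (ii) for $s\ge1$

Here $\kappa=\max(\kappa_0,\kappa_2)$, so
$$\delta\le b,\qquad n^{-1}\le b^{2+a},\qquad\delta^{\min(s,2)}\le\rho. \tag{6.8}$$
The two averages defining $\tilde f$ and $\hat u$ have bias $O(\delta)$ and fourth central moment $O(\delta^4)$. So, with $\Delta=u-\hat u$,
$$\|\Delta\|_4+\|\tilde f-f\|_4\lesssim\delta$$
with probability at least $1-\alpha/2$. Condition on a first block for which this holds.

Let $p^\Delta(x,y)=p\{x,y+\Delta(x)\}$. Then $\|A_{\hat u}p^\Delta\|=\|A_up\|$, which vanishes under $H_0$ and is always at least $D(p)$. By (6.4), it suffices to prove
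$$\|EF-p^\Delta\|\lesssim\rho,\qquad\nu(F)\lesssim\rho. \tag{6.9}$$
For $s=1$ these follow from (6.3), (6.5) and $\|p^\Delta-p\|\lesssim\delta$. Suppose $s>1$.

*Bias.* Put $\Delta_*=\Delta f/\tilde f$. Then $\|\Delta_*\|_4\lesssim\delta$ and $\|\Delta_*-\Delta\|\lesssim\delta^2$. By Taylor's theorem and (6.8),
$$\|p^\Delta-p-\Delta_*\partial_yp\|\lesssim\rho .$$
Both $f$ and $uf$ have bounded $C^t$ norm, so $E\hat\Delta_\gamma=\Delta_*+O(\gamma)$ uniformly in $x$. Hence $\|EU_k\|_4\lesssim\gamma_k$ for all $k\ge0$. Now
$$EF-p-\Delta_*\partial_yp=(E\hat p_b-p)+(E\hat\Delta_{\gamma_{\bar k}}-\Delta_*)\partial_yp+\sum_kEU_k\,(EV_k-\partial_yp).$$
Since $\gamma_{\bar k}\asymp b^{s+1/a}$ and $\gamma_kb_k^{s-1}=2^{-k/a}\rho$, the right side has norm $O(\rho)$.

*Covariance.* The calculation used for (6.3) gives
$$\mathrm{Var}\,U_k(x)\lesssim\gamma_k^{-a}/n,\qquad\iint\mathrm{Cov}\{U_k(x),U_k(x')\}^2\,dx\,dx'\lesssim\gamma_k^{-a}/n^2 .$$
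Write the centred product as $(U_k-EU_k)EV_k+U_k(V_k-EV_k)$. The function $EV_k$ is bounded, so
$$\nu\{(U_k-EU_k)EV_k\}^2\lesssim\gamma_k^{-a/2}/n .$$
These bounds increase geometrically in $k$. The last is of order $b^{-(sa+1)/2}/n\le\rho^2$, so their square roots sum to $O(\rho)$.

For the other part let $e(x)=EU_k(x)^2$, so that $\|e\|\lesssim\gamma_k^2+\gamma_k^{-a}/n$. By independence, its covariance kernel is $E\{U_k(x)U_k(x')\}$ times that of $V_k$. The square of the first factor is at most $\{e(x)^2+e(x')^2\}/2$. Hence (6.3) and (6.5) give
$$\nu\{U_k(V_k-EV_k)\}^2\lesssim\Big(\gamma_k^2+\frac{\gamma_k^{-a}}n\Big)\frac{b_k^{-(sa+5)/2}}n\le\rho^2\,2^{-3k/2}\Big\{1+\frac{2^{ka(s-2)/2}}{nb^{2+a}}\Big\}.$$
If $s\le2$, the last fraction is at most one by (6.8). If $s>2$, then $2^k\le1/b$ and (6.5) bound it by $b^{2s-3/2}\le1$. The square roots again sum to $O(\rho)$.

Subadditivity of $\nu$ now gives (6.9), and Theorem 1 follows. ■
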